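# QUADRATIC QUERY COMPLEXITY FOR SMOOTH, STRONGLY MONOTONE EULER EQUATIONS WITH BOUNDED ENDOGENOUS STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With continuous actions, each decision determines the state at which the next conditional expectation must be evaluated. Standard sampling bounds for such multistage problems have an accuracy exponent that grows with the number of stages. We show that exponent two suffices for smooth, strongly convex problems and, more generally, for strongly monotone Euler equations. We assume unconstrained actions, affine dynamics that are mean-square stable, Lipschitz marginal costs with Lipschitz Jacobians, and bounded trajectories under nearly optimal actions. The exogenous process is arbitrary and is accessed only by simulation. With the structural constant $L$ in these assumptions fixed, one action is computed to error $\varepsilon$, with probability $1-\delta$, from $\mathrm{poly}(d)\,\varepsilon^{-2}\log(2/\delta)$ queries, where $d$ is the state-action dimension. The budget is deterministic and is independent of the horizon and the discount. Its dependence on $\varepsilon$ and $\delta$ is optimal, and for large $L$ the monotone class requires a polynomial factor in $d$. Without Jacobian smoothness or bounded trajectories, we obtain a dimension-free bound polynomial in $1/\varepsilon$.

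## 1 INTRODUCTION

A planner who chooses a real vector, such as an investment or a control input, must solve an equation containing a conditional expectation. Inside that expectation is the next decision, which solves a similar equation at a state produced by the first. These are the Euler equations of stochastic control and dynamic economics. A single stage needs $O(\varepsilon^{-2})$ samples. Sampling every conditional expectation separately builds a scenario tree, and the usual bounds on its size have an exponent proportional to the number of stages (Shapiro & Nemirovski, 2005; Lan & Zhou, 2021).

For finitely many actions, Anonymous (2026) showed that smoothness almost removes the cost of nesting. Their algorithm corrects an approximate solution with signed derivatives, couples neighboring accuracies, and feeds the improved estimator back into itself. It uses $\varepsilon^{-2-o(1)}$ queries. The proof relies on a contraction in the maximum norm, and on both members of a coupled pair taking the same action and reaching the same successor. Neither property is available for Euler equations. Two approximations of a continuous action lead to different states, and their separation can grow exponentially along rare paths.

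We obtain the exact Monte Carlo rate in this setting. Under assumptions (A1)–(A4) of Section 3, which require strong monotonicity, stable affine dynamics, smoothness and bounded trajectories, the action at a prescribed root can be computed with the deterministic budget

$$N(\varepsilon,\delta)\le(2d)^{C}\,\varepsilon^{-2}\log(2/\delta).\tag{1}$$

The constant $C$ depends only on the bound $L$ in the assumptions. There is no smallness condition on $L$ or on the discount. The horizon may be infinite, and the problem may be undiscounted.

| Method | Setting | Accuracy cost |
|---|---|---|
| Conditional sampling | $T$ stages; constraints and nonsmooth costs allowed | $\widetilde O(\eta^{-2(T-1)})$ for loss $\eta$ |
| Dynamic stochastic approximation | $T$ stages; strongly convex; constraints allowed | $O(\eta^{-(T-1)})$ for loss $\eta$ |
| Anonymous (2026) | Finitely many actions; smooth maximum-norm contraction | $\varepsilon^{-2-o(1)}$ for error $\varepsilon$ |
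| This work | Continuous actions; any horizon; (A1)–(A4) | $\Theta(\varepsilon^{-2})$ for error $\varepsilon$; $\Theta(\eta^{-1})$ for loss $\eta$ |

Table 1: Dependence on accuracy, with all other parameters fixed. The rows concern different problem classes.

**Contributions.** First, we prove (1) under (A1)–(A4). For convex costs it yields a root decision with loss $\eta$ from $O(\eta^{-1})$ queries and, under discounting, the optimal value from $O(\varepsilon^{-2})$ queries. Second, under (A1)–(A2) alone, we give a polynomial algorithm whose cost depends on neither horizon nor dimension. Third, we match the accuracy and confidence dependence of (1) from below and show that its dimension factor cannot be removed. The central construction is a multilevel increment of size $h^{1+\theta}$, with $\theta>0$, built from solutions that are only $h$-accurate.

## 2 RELATED WORK

Table 1 lists the closest guarantees. Dual dynamic programming avoids exponential dependence on the horizon under stagewise independence, but its bounds are exponential in the state dimension (Lan, 2022). For unconstrained convex problems, Zhang & Jaillet (2025) obtain cost linear in the number of stages at fixed accuracy. Neural solvers for Euler equations are surveyed by Scheidegger (2026). We know of no earlier Monte Carlo rate, uniform in the horizon, for the class considered here.

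Multilevel methods (Giles, 2015) handle a single nested optimization (Blanchet & Glynn, 2015; Hu et al., 2023), iterated expectations (Beck et al., 2020; Syed & Wang, 2023), and finite-action Bellman equations (Beck et al., 2023). Our polynomial algorithm adapts that principle. Derivative corrections for planning come from Grill et al. (2019) and were developed by Dam (2026) and Anonymous (2026). We take from the last paper the plan of using a solver as the proxy in a better solver. Belomestny (2026) studies the single-state cost of Lipschitz models with two actions.

Several other ingredients are classical. The energy estimate is a discrete form of the monotonicity method for forward-backward equations (Peng & Wu, 1999), and Shin et al. (2022) prove exponential decay of sensitivity on linear-quadratic scenario trees. We also use adjoint error correction (Pierce & Giles, 2000), approximating martingales (Henderson & Glynn, 2002) computed by inner simulation (Andersen & Broadie, 2004), and splitting (Kahn & Harris, 1951).

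## 3 PROBLEM, CONTROL INTERPRETATION, AND MAIN RESULT

### 3.1 Oracle model and assumptions

An exogenous state $z$ follows an unknown Markov kernel on a measurable space. Since $z$ can be an entire history, this places no restriction on temporal dependence. A query at $z$ returns a fresh successor $z'$.

Write $v=(x,a)\in\mathbb R^d$ for the endogenous state and the action. Superscripts $x$ and $a$ denote the corresponding blocks. Each $z$ specifies a field $g_z:\mathbb R^d\to\mathbb R^d$ and the next endogenous state
$$f_z(v)=M_zv+b_z,\qquad M_z=[A_z\ \ B_z].$$
These data are known and jointly measurable. *Cost* counts both queries and evaluations of $g$; arithmetic is free. Vector norms are Euclidean, matrix norms are operator norms, and $\langle x\rangle=1+|x|$.

Fix $\beta\in(0,1]$ and $L\ge2$. The following conditions are uniform in $z$.

**(A1) Strong monotonicity.** The field $g_z$ is $L$-Lipschitz and
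$$\langle g_z(v)-g_z(v'),v-v'\rangle\ge|v-v'|^2,\qquad |g_z(0)|,\ |b_z|,\ \|M_z\|\le L.$$

**(A2) Stability.** For every initial state $z_0$ and vector $u$,
$$\sum_{n\ge0}\beta^n\,\mathbb E|A_{z_{n-1}}\cdots A_{z_0}u|^2\le L|u|^2.$$

**(A3) Smoothness.** The Jacobian $Dg_z$ exists and is $L$-Lipschitz.

Let $\mathcal Y$ consist of the measurable fields $Y(z,x)$ that are monotone and uniformly Lipschitz in $x$, with $Y(\cdot,0)$ bounded. For $Y\in\mathcal Y$, put
$$Q(z,x)=\beta\,\mathbb E[Y(z',x)\mid z],\qquad H_z(v)=g_z(v)+M_z^\top Q(z,f_z(v)).\tag{2}$$
Since $H_z$ is strongly monotone, $H^a_z(x,\cdot)$ has a unique zero $\pi(z,x)$. Define $(\mathcal TY)(z,x)=H^x_z(x,\pi(z,x))$.

Lemma 6 shows that $\mathcal T$ has a unique fixed point in $\mathcal Y$. From now on, $Y,Q,H,\pi$ refer to it. Set $v^\star=(x,\pi(z,x))$ and $\phi_z(x)=f_z(v^\star)$. Along a trajectory of $\pi$, the costates $y_n=Y(z_n,x_n)$ satisfy the Euler equations
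$$x_{n+1}=f_{z_n}(v_n),\qquad g_{z_n}(v_n)+\beta M_{z_n}^\top\mathbb E_ny_{n+1}=(y_n,0).\tag{3}$$

**(A4) Bounded trajectories.** The root lies in a measurable set $\mathcal D$ on which $|x|\le L$. If $(z,x)\in\mathcal D$ and $|x'-\phi_z(x)|\le1/L$, then $(z',x')\in\mathcal D$ almost surely.

The algorithm knows $L$ and $\beta$ but need not know $\mathcal D$. Throughout, $C$ denotes a computable constant depending only on $L$, which may change between occurrences.

### 3.2 Convex control and local decisions

Suppose $g_z=\nabla c_z$ and $|c_z(0)|\le L$. Then (3) is the first-order condition for minimizing $\mathbb E\sum_n\beta^nc_{z_n}(x_n,a_n)$, and (A1) expresses strong convexity with the modulus normalized to one. To encode a finite horizon, include time in $z$, set $f_z=0$ from the last stage onward, and use the cost $|v|^2/2$ after that stage.

If $\beta<1$ or the horizon is finite, let $V$ be the optimal value, defined as the limit of the $k$-stage values. The *loss* of a root action $a$ is
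$$c_z(x,a)+\beta\,\mathbb EV(z',f_z(x,a))-V(z,x).$$

The choice $f_z(x,a)=a$ gives the reduced form common in economics, where the planner selects the next state and nonlinear technology is absorbed into $c_z$. In this case (A2) is automatic. Fields that are not gradients describe equilibrium problems. Assumption (A4) can be checked from the data in the following cases (Appendix F).

**Proposition 1.** *Assume (A1)–(A2). Either condition below implies (A4) for all roots with $|x|\le L$, after replacing $L$ by a constant depending only on $L$.*

1. *Additive noise: $\beta=1$, the state $z$ records the time $n$, $M_z$ depends only on $n$, and $\sup_v|g_z(v)-\bar g_n(v)|\le L$ for deterministic fields $\bar g_n$ satisfying (A1).*
2. *Bounded adjustment slopes: $A_z=0$ and $|g_z^a(x,0)|\le L$ for all $z,x$.*

The first case includes a stable linear system with bounded, arbitrarily dependent disturbances that tracks a bounded random target under a smooth, strongly convex penalty.

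### 3.3 Main guarantee

**Theorem 2.** *Assume (A1)–(A4). For all $\varepsilon,\delta\in(0,1)$, an algorithm with the deterministic budget (1) returns $\hat a,\hat Y$ such that, at the prescribed root,*
$$\Pr\big(|\hat a-\pi(z,x)|+|\hat Y-Y(z,x)|>\varepsilon\big)\le\delta.$$

**Corollary 3.** *Assume (A1)–(A4), $g_z=\nabla c_z$ and $|c_z(0)|\le L$. If $\beta<1$ or the horizon is finite, an action of loss at most $\eta\in(0,1)$ costs $(2d)^C\eta^{-1}\log(2/\delta)$. If $\beta<1$, estimating $V(z,x)$ to error $\varepsilon$ costs $C_\beta(2d)^C\varepsilon^{-2}\log(2/\delta)$, where $C_\beta$ depends on $L$ and $\beta$. Each guarantee holds with probability at least $1-\delta$.*

The construction starts from a result that needs fewer assumptions.

**Theorem 4.** *Assume only (A1)–(A2). For $\varepsilon\le1/2$ and any $(z,x)$, each of $Q,\pi,Y$ can be estimated with root mean squared (RMS) error $\varepsilon\langle x\rangle$ at deterministic cost $\varepsilon^{-C}$.*

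**Proposition 5.** *Consider the class satisfying (A1)–(A4).*

1. *Fix $L,\beta$. For small $\varepsilon,\eta$ and $\delta\le1/4$, estimating the action or value needs $\Omega(\varepsilon^{-2}\log(1/\delta))$ queries, and loss $\eta$ needs $\Omega(\eta^{-1}\log(1/\delta))$ queries. This already holds for convex costs with $d=2$.*
2. *Let $\beta=1$, $L=3m$ and $d=2m^k$, for integers $m\ge5$ and $k\ge2$. For $\varepsilon\le2^{-k}/6$ and $\delta=1/4$, estimating the action for general monotone fields needs $\Omega(d^{\,1-\log4/\log m}\varepsilon^{-2})$ queries, with a universal implied constant.*

## 4 ADJOINT CORRECTIONS ALONG TWO TRAJECTORIES

### 4.1 Stability and local routines

Put $\rho=1-L^{-3}$ and $Y^k=\mathcal T^k0$. The next lemma, proved in Appendix A, replaces maximum-norm contraction by two mean-square contractions.

**Lemma 6.** *Under (A1)–(A2), $\mathcal T$ has a unique fixed point $Y\in\mathcal Y$, and $|Y^k-Y|\le C\rho^{k/2}\langle x\rangle$. A constant $K\in[L^3,C]$ bounds the Lipschitz constants and values at zero of $Y,Q,H,v^\star,\phi$ and of their finite-horizon versions. There are metrics $\mathsf d_z$ with*
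$$|x-x'|^2\le\mathsf d_z(x,x')^2\le L^3|x-x'|^2,\qquad\beta\,\mathbb E\,\mathsf d_{z'}(\phi_z(x),\phi_z(x'))^2\le\rho\,\mathsf d_z(x,x')^2.\tag{4}$$

*Assume also (A3), and define*
$$\kappa=\rho^{1/12},\qquad\nu=\log(1/\kappa)/\log K\le1/12,\qquad\theta=\nu/4.$$
*Then $DY$ and $DH_z$ exist and are $\nu$-Hölder with constant $C$. There is a matrix $S(z,x)$, also $\nu$-Hölder in $x$ with constant $C$, whose state block is the identity, whose norm is at most $1+K$, and for which the action block of $DH_z(v^\star)^\top S$ vanishes. The norms $|u|_{z,x}^2=\langle u,DY(z,x)u\rangle$ satisfy*
$$|u|^2\le|u|^2_{z,x}\le L^3|u|^2,\qquad\beta\,\mathbb E|M_zS(z,x)u|^2_{z',\phi_z(x)}\le\rho|u|^2_{z,x}.\tag{5}$$

For convex costs, $S$ is the derivative of $v^\star$. In general it is the feedback matrix of the adjoint equations.

Let $\overline{\mathcal D}$ be the set of $(z,x)$ such that $(z',x)\in\mathcal D$ almost surely, and put $h_j=2^{-j}$. A *level-$j$ solver* has a deterministic budget on every input. On $\overline{\mathcal D}$, it returns $Q(z,x)$ within $h_j$ with probability at least $3/4$. Given solvers through level $j$, let $\Theta_j$ be the smallest number $\ge1$ such that the level-$i$ budget is at most $\Theta_j4^i$ for all $i\le j$. Our aim is to construct solvers for which $\Theta_j$ stays bounded.

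For a fresh successor $z'$, define the costate innovation
$$\mathcal I(x)=Y(z',x)-\mathbb E[Y(z',x)\mid z].$$

**Lemma 7.** *Assume (A1)–(A4) and write $h=h_j$. Solvers through level $j\ge1$ provide the following routines. Their budgets hold on every input.*

*(a) On $\mathcal D$, estimates of $\pi$ and $Y$ within $Ch$, with probability $1-\delta$, at cost $C\Theta_j4^j\log(2/\delta)$.*

*(b) For a fixed $q\ge1$ and all $j\ge j_*$, where $j_*\le C\log(2d)$, a proxy $(\tilde a,\tilde S)$ at cost $Cqdj\Theta_j4^j$. Always $|\tilde a|+\|\tilde S\|\le C$, and $\tilde S$ has identity state block. On $\mathcal D$, with probability at least $1-h^q$,*
$$|\tilde a-\pi|\le Ch,\qquad\|\tilde S-S\|\le h^\theta.\tag{6}$$

*(c) Given $(z,x)$ and a fresh successor $z'$, a vector $\xi(x)$ at cost $Cj^4\Theta_j4^j$. Always $|\xi(x)|\le Cj$ and $\mathbb E[\xi(x)\mid z,x]=0$. On $\overline{\mathcal D}$, $\mathbb E|\xi(x)-\mathcal I(x)|^2\le Ch^2$.*

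Appendix B constructs these routines. Appendix C fixes $q\le C$.

### 4.2 From proxies to a low-bias rollout

Fix $(z,x)\in\overline{\mathcal D}$ and a unit vector $u$. We estimate $\langle u,Q(z,x)\rangle$. Draw a successor $z_0$ of $z$ and set $x_0=x$, $\lambda_0=\beta u$. At step $n$, obtain a fresh level-$j$ proxy at $(z_n,x_n)$, put $\tilde v_n=(x_n,\tilde a_n)$, and compute
$$x_{n+1}=f_{z_n}(\tilde v_n),\qquad\lambda_{n+1}=M_{z_n}\tilde S_n\lambda_n,\qquad R_n=\langle\tilde S_n\lambda_n,g_{z_n}(\tilde v_n)\rangle.\tag{7}$$
Then draw $z_{n+1}$. Let $\ell_j$ be the least integer with $\kappa^{\ell_j}\le h_j^2$, and define
$$F_j=\mathbb E\sum_{n<\ell_j}\beta^nR_n.$$

Write $U_n=\langle\lambda_n,Y(z_n,x_n)\rangle$, and let $\mathcal I_n$ be the innovation of the transition from $z_n$ to $z_{n+1}$. Since $H(v^\star)=(Y,0)$ and $\tilde S_n$ has identity state block, (2) gives the exact identity
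$$R_n=U_n-\beta U_{n+1}+\beta\langle\lambda_{n+1},\mathcal I_n(x_{n+1})\rangle+r_n,\tag{8}$$
where $r_n=\langle\tilde S_n\lambda_n,H(\tilde v_n)-H(v^\star)\rangle$ and $v^\star$ is evaluated at $(z_n,x_n)$.

The error $e=\tilde v_n-v^\star$ has only an action block, so $\langle S\lambda_n,DH(v^\star)e\rangle=0$. Whenever (6) holds,
$$|r_n|\le C|\lambda_n|\big(\|\tilde S_n-S\|\,|e|+|e|^{1+\nu}\big)\le Ch^{1+\theta}|\lambda_n|.\tag{9}$$
In the discounted sum, the first two terms of (8) telescope and the third has mean zero. The bias is therefore of smaller order than the proxy error.

### 4.3 Adjacent accuracies and the variance estimate

Run levels $j$ and $j-1$ on one exogenous path with independent proxies. Primes mark the coarser rollout, and $h=h_j$. The innovation terms in (8) do not cancel accurately enough between the two rollouts, so we subtract estimates of them. Independent estimates would leave noise of order $h$. We reduce the difference of these noises by interpolation.

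Put $w=x'_{n+1}-x_{n+1}$ and $t=\min\{1,|w|/\sqrt h\}$. Apply Lemma 7(c) at level $j$, with the common successor $z_{n+1}$, and set
$$\xi_n=\xi(x_{n+1}),\qquad\xi'_n=(1-t)\xi_n+t\,\xi(x_{n+1}+w/t).\tag{10}$$
If $w=0$, take $\xi'_n=\xi_n$. Both vectors are exactly centered given the past and the proxies of step $n$. Thus the path functional
$$G=\sum_{n<\ell_j}\beta^n\big(R_n-\beta\langle\lambda_{n+1},\xi_n\rangle\big)-\sum_{n<\ell_{j-1}}\beta^n\big(R'_n-\beta\langle\lambda'_{n+1},\xi'_n\rangle\big)\tag{11}$$
has mean $F_j-F_{j-1}$.

One difficulty remains. Bounds on $G$ contain products $|\lambda'_n||x_n-x'_n|$, and (4)–(5) control only their first moments. We therefore split a path when these quantities become large. Define the computable variables
$$\begin{aligned}\Lambda_n&=\beta^{n/2}\big(|\lambda_n|+|\lambda'_n|+\kappa^nh^{-\theta}|\lambda_n-\lambda'_n|\big),\\X_n&=1+\beta^{n/2}|x_n-x'_n|/h,\qquad W_n=\kappa^{-4n}\Lambda_n^2+\kappa^{2n}X_n^2.\end{aligned}\tag{12}$$

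> **Increment $Z_j$, for $j>j_*$.**
> Start one particle carrying both rollouts, with $m_{-1}=1$.
> For $n=0,\dots,\ell_j-1$ and each particle:
> 1. Let $m_n$ be the least power of two at least $\max\{1,W_0,\dots,W_n\}$ along its path.
> 2. Replace the particle by $m_n/m_{n-1}$ copies.
> 3. Advance each copy independently by (7) and (10).
>
> Return the sum of $G/m_{\ell_j-1}$ over the final particles.

No particle is killed, so the weights sum to one and the pathwise cancellation in (8) is preserved. Let $Z_{j_*}=\sum_{n<\ell_{j_*}}\beta^nR_n$ be a single unsplit rollout.

**Proposition 8.** *Assume (A1)–(A4), with solvers given through level $j\ge j_*$. There is a constant $C_1\ge1$, depending only on $L$, such that*
$$|F_j-\langle u,Q(z,x)\rangle|^2\le C_1h_j^{2+2\theta},\qquad\mathbb EZ_{j_*}^2\le C_1,$$
*and, for $j>j_*$,*
$$\mathbb EZ_j=F_j-F_{j-1},\qquad\mathbb EZ_j^2\le C_1h_j^{2+2\theta}.$$
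*The expected cost of $Z_j$ is at most $Cdj^5\Theta_j4^j$.*

The proof is in Appendix C.

## 5 ALLOCATION, SELF-IMPROVEMENT, AND CONFIDENCE

### 5.1 A solver built from coarser solvers

Put $\mathsf v_{j_*}=C_1$ and $\mathsf v_j=C_1h_j^{2+2\theta}$ for $j>j_*$. To construct level $k$, let $\tau=h_k/(4\sqrt d)$ and let $J$ be the least index with $\mathsf v_J\le\tau^2$. Because $\theta>0$, we have
$$j_*+1<J<k\qquad\text{whenever }k\ge C\log(2d).\tag{13}$$
Only coarser solvers are then needed. Minimality of $J$ also gives $\mathsf v_j\ge\tau^2/16$ for $j\le J$.

For each coordinate vector $u$, average $\lceil2j^2\mathsf v_j/\tau^2\rceil$ independent copies of $Z_j$, and sum independently over $j_*\le j\le J$. The variance and squared bias are each at most $\tau^2$. The resulting vector has mean squared error at most $h_k^2/8$, so its error exceeds $h_k$ with probability at most $1/8$.

The ceilings increase the sample counts by at most a constant factor. Proposition 8 therefore bounds the expected cost by
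$$Cd^3\,16^{j_*}\,4^k\sum_{j=1}^{k-1}j^74^{-\theta j}\Theta_j.$$
Stop and return zero if the cost reaches eight times this bound. This adds at most $1/8$ to the failure probability. We obtain a level-$k$ solver with budget
$$\Gamma\,4^k\sum_{j=1}^{k-1}j^74^{-\theta j}\Theta_j,\qquad\Gamma\le(2d)^C.\tag{14}$$

### 5.2 Proof of Theorem 2

Choose $k_0\le C\log(2d)$ so that (13) holds for $k>k_0$ and
$$\Gamma\sum_{j>k_0}j^74^{-\theta j}\le\tfrac12.$$
Through level $k_0$, use Theorem 4 and Markov's inequality. Since $|x|\le L$ on $\overline{\mathcal D}$, this gives $\Theta_{k_0}\le C^{k_0}\le(2d)^C$. At every later level, use Section 5.1. Set
$$\Theta=\Theta_{k_0}\Big(1+2\Gamma\sum_{j\ge1}j^74^{-\theta j}\Big)\le(2d)^C.$$

Suppose $\Theta_{k-1}\le\Theta$. The terms of (14) with $j\le k_0$ contribute at most $\Theta4^k/2$, and so do the remaining terms. By induction, $\Theta_k\le\Theta$ for all $k$. Lemma 7(a), at the first level where its error bound is at most $\varepsilon/2$, proves the theorem. ∎

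## 6 LIMITS AND OPEN QUESTIONS

These are worst-case oracle bounds. The constants are very large, and we make no claim about practical performance. The degree of the polynomial in $d$ depends on $L$, whereas Proposition 5 forces only a degree approaching one. We do not know whether a universal degree is possible.

Assumption (A4) is used to obtain absolute accuracy uniformly along a rollout. Without it, or without (A3), we prove only the polynomial bound of Theorem 4. Inequality constraints and unbounded disturbances are outside the analysis. Our class also does not contain the finite-action class of Anonymous (2026), in which the unknown kernel depends on the action. Determining the exponent when constraints can bind is a natural next problem.

## REFERENCES

L. Andersen and M. Broadie. Primal-dual simulation algorithm for pricing multidimensional American options. *Management Science*, 2004.

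Anonymous. Nearly quadratic query complexity for smooth Bellman fixed points. Submission to ICLR 2027, 2026.

C. Beck, A. Jentzen, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390, 2023.

D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

T. Dam. Second-order smooth planning with optimal-transport Bellman smoothing. arXiv:2609.06484, 2026.

M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

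J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

S. Henderson and P. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Mathematics of Operations Research*, 2002.

Y. Hu, J. Wang, Y. Xie, A. Krause, and D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.

H. Kahn and T. Harris. Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 1951.

G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 2022.

G. Lan and Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming*, 2021.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Peng and Z. Wu. Fully coupled forward-backward stochastic differential equations and applications to optimal control. *SIAM Journal on Control and Optimization*, 1999.

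N. Pierce and M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 2000.

S. Scheidegger. Deep learning for solving and estimating dynamic models in economics and finance. arXiv:2605.14493, 2026.

A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*. Springer, 2005.

S. Shin, S. Na, and M. Anitescu. Near-optimal performance of stochastic model predictive control. Preprint, 2022.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. Preprint, 2025.

## SUPPLEMENTARY MATERIAL

We write $\|\cdot\|_{L^2}$ for the RMS norm and $\Delta$ for the difference between two trajectories driven by the same exogenous path.

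## A STABILITY AND REGULARITY: PROOF OF LEMMA 6

### A.1 Energy estimate

For any input in $\mathcal Y$, the field $H_z$ in (2) is uniformly Lipschitz and $1$-strongly monotone, with $H_z(0)$ bounded. Hence $|\pi(z,0)|\le|H_z(0)|$ and $\mathrm{Lip}(\pi)\le\mathrm{Lip}(H_z)$. The policy is measurable because it is the limit of the damped iteration in Appendix B. Also $\langle\Delta\mathcal TY,\Delta x\rangle=\langle\Delta H,\Delta v^\star\rangle\ge0$. Thus $\mathcal T$ preserves $\mathcal Y$.

A horizon-$k$ trajectory satisfies (3) for $n<k$, with $y_n=Y^{k-n}(z_n,x_n)$. For two such trajectories, set $e_n=\beta^n\mathbb E\langle\Delta y_n,\Delta x_n\rangle$. Pairing the difference of their equations with $\Delta v_n$ gives
$$e_n\ge\beta^n\mathbb E|\Delta v_n|^2+e_{n+1},\qquad e_k=0.\tag{15}$$
Unrolling the state block of (3) gives, for a unit vector $u$,
$$\langle u,\Delta y_0\rangle=\sum_{n<k}\beta^n\mathbb E\langle A_{z_{n-1}}\cdots A_{z_0}u,\Delta g_n^x\rangle.$$
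Cauchy–Schwarz, (A2) and (15) imply $|\Delta y_0|^2\le L^3e_0\le L^3|\Delta y_0||\Delta x_0|$. Every $Y^k$ is therefore $L^3$-Lipschitz.

It follows that $e_n\le L^3\beta^n\mathbb E|\Delta x_n|^2\le L^3(e_n-e_{n+1})$, so $e_{n+1}\le\rho e_n$. Consequently
$$\beta^{n/2}\big(\|\Delta v_n\|_{L^2}+\|\Delta x_{n+1}\|_{L^2}+\|\Delta y_{n+1}\|_{L^2}\big)\le C\rho^{n/2}|\Delta x_0|\qquad(n<k).\tag{16}$$

### A.2 Sensitivity to sources

Call a matrix $J$ *admissible* if $\|J\|\le L$ and $\langle u,Ju\rangle\ge|u|^2$ for all $u$.

**Lemma 9.** *Let $J_n$ be adapted admissible matrices. Suppose bounded adapted processes satisfy $x_0=0$ and, for $n<k$,*
$$x_{n+1}=M_{z_n}v_n+b_n,\qquad J_nv_n+p_n+\beta M_{z_n}^\top\mathbb E_ny_{n+1}=(y_n,0).$$
*Then*
$$|y_0|\le C\sum_{n<k}(\rho\beta)^{n/2}\big(\|p_n\|_{L^2}+\|b_n\|_{L^2}\big)+C(\rho\beta)^{k/2}\|y_k\|_{L^2}.$$

*Proof.* Take histories as exogenous states. The model with fields $v\mapsto J_n^\top v$ and zero offsets satisfies (A1)–(A2). Let $(\hat v,\hat y)$ be its horizon-$k$ trajectory from a unit vector $u$. Comparison with the zero trajectory shows that it obeys (16).

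Put $\omega_n=\langle\hat x_n,y_n\rangle-\langle x_n,\hat y_n\rangle$. Pair the given equation with $\hat v_n$, pair the adjoint equation with $v_n$, and subtract. The terms containing $J_n$ cancel, leaving
$$\omega_n=\beta\mathbb E_n\omega_{n+1}+\langle\hat v_n,p_n\rangle+\beta\mathbb E_n\langle b_n,\hat y_{n+1}\rangle.$$
Here $\omega_0=\langle u,y_0\rangle$ and $\omega_k=\langle\hat x_k,y_k\rangle$. Summing and applying Cauchy–Schwarz proves the claim. ∎

Differences of nonlinear trajectories have this form even without (A3). If $u=v-v'\ne0$, write $g_z(v)-g_z(v')=su+w$ with $w\perp u$. The matrix
$$J=sI+(wu^\top-uw^\top)/|u|^2$$
is admissible and maps $u$ to $g_z(v)-g_z(v')$. If $u=0$, take $J=I$.

### A.3 Existence, uniqueness, and the forward metric

Apply Lemma 9 to a trajectory started at zero, with $p_n=g_{z_n}(0)$ and $b_n=b_{z_n}$. This gives $|Y^k(z,0)|\le C$. Together with the Lipschitz bound, it supplies $K$.

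Next compare trajectories that are reset to zero at times $i-1$ and $i$. They differ by at most $K$ at time $i$. Telescoping over $i$ and applying (16) from each reset time yields
$$\beta^{n/2}\|x_n\|_{L^2}\le C\langle x_0\rangle\sum_{i=0}^n\beta^{i/2}\rho^{(n-i)/2}\le C\langle x_0\rangle.\tag{17}$$

The difference between the horizon-$(k+1)$ and horizon-$k$ trajectories from the same point has no sources. Its terminal costate is $Y^1(z_k,x_k)$. Lemma 9 and (17) give
$$|Y^{k+1}-Y^k|\le C\rho^{k/2}\langle x\rangle.$$
The limit $Y$ belongs to $\mathcal Y$. The corresponding fields $H$ converge, and strong monotonicity makes the policies converge at the same rate. Hence $\mathcal TY=Y$.

Any other fixed point in $\mathcal Y$ satisfies the energy inequality with $e_n\ge0$. It therefore satisfies (16)–(17) with its own constants. Lemma 9, comparing it with horizon $k$, shows that it equals $\lim Y^k$.

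For trajectories of $\pi$, define $\mathsf d_z(x,x')^2=\sum_{n\ge0}\beta^n\mathbb E|\Delta x_n|^2$. This is a squared metric, and the energy inequality bounds it by $L^3|x-x'|^2$. Removing its first term leaves $\beta\mathbb E\,\mathsf d_{z'}(\phi_z(x),\phi_z(x'))^2$. This proves (4).

### A.4 Regularity and the adjoint norm

Under (A3), dominated convergence and the implicit function theorem show that every $Y^k$ is continuously differentiable. Differentiate a horizon-$k$ trajectory in a unit initial direction. The derivative $\dot v$ solves the linear equations with $J_n=Dg_{z_n}(v_n)$ and obeys (16).

Compare the derivatives at initial points $x$ and $x'$. Their difference satisfies Lemma 9 with $J_n=Dg_{z_n}(v'_n)$, zero offsets, zero terminal costate, and source
$$p_n=\big(Dg_{z_n}(v_n)-Dg_{z_n}(v'_n)\big)\dot v_n.$$
Pathwise, $|\Delta v_n|\le K^{n+1}|x-x'|$. The Jacobian difference is at most $2L|\Delta v_n|^\nu$. Since $K^\nu=1/\kappa$,
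$$\|DY^k(z,x)-DY^k(z,x')\|\le C|x-x'|^\nu\sum_n(\rho/\kappa)^n\le C|x-x'|^\nu.$$
The Arzelà–Ascoli theorem transfers this bound to $Y$, and (2) transfers it to $DH_z$.

For a block matrix $J$, put
$$\mathsf S(J)=\begin{pmatrix}I\\-(J^{aa})^{-\top}(J^{xa})^\top\end{pmatrix}.\tag{18}$$
This map is $C$-Lipschitz on matrices with $\|J\|\le K+1$ and $\langle u,Ju\rangle\ge|u|^2/2$. Set $S=\mathsf S(DH_z(v^\star))$, which has the stated size and regularity.

Implicit differentiation gives $DH_z(v^\star)^\top Su=(DY^\top u,0)$. Therefore
$$\langle u,DYu\rangle=\langle Su,DH_z(v^\star)Su\rangle\ge|u|^2+\beta\,\mathbb E|M_zSu|^2_{z',\phi_z(x)}.$$
Together with $\|DY\|\le L^3$, this proves (5). ∎

## B THE POLYNOMIAL SOLVER AND LOCAL ROUTINES

### B.1 Three elementary operations

**Root finding.** The map $a\mapsto a-K^{-2}H_z^a(x,a)$ contracts by $(1-K^{-2})^{1/2}$. An *epoch* consists of $I=\lceil3K^2\rceil$ such steps, and contracts by at least a factor of four.

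Suppose epoch $i$ evaluates $H$ with error at most $\sigma h_i$ and starts within $8\sigma h_{i-1}$ of the zero. Evaluation errors contribute at most $4\sigma h_i$. All its iterates are thus within $20\sigma h_i$, and its last iterate is within $8\sigma h_i$. This holds pathwise or in RMS norm. It remains true if iterates are projected onto a ball containing the zero. One further evaluation of $H$ estimates the costate.

**Averaging.** Suppose $\hat Y_i(z',x)$ has RMS error at most $\sigma h_i$ for $0\le i\le j$, with $\hat Y_0=0$. Using independent successors, form
$$\bar Y_j=\sum_{i=1}^j\frac1{s_i}\sum_{l=1}^{s_i}(\hat Y_i-\hat Y_{i-1})(z'_{il},x),\qquad s_i=(j-i+1)^24^{j-i}.\tag{19}$$
Its mean is exactly $\mathbb E\hat Y_j(z',x)$. Its total variance is at most $\sum_i9\sigma^2h_i^2/s_i\le15\sigma^2h_j^2$.

**Amplification.** Suppose a vector estimate is $h$-accurate with probability $3/4$. From $O(\log(2/\delta))$ independent runs, select the output that is the center of the smallest ball containing a strict majority of outputs. By Hoeffding's inequality and the triangle inequality, it is $3h$-accurate with probability $1-\delta$ (Nemirovsky & Yudin, 1983).

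### B.2 Proof of Theorem 4

Let $Q^k=\beta\mathbb EY^k$. Suppose $Q^k$ can be estimated with RMS error $h_j\langle x\rangle$ at cost $D_k8^j$ for every $j\ge0$. This holds with $D_0=1$, since $Q^0=0$.

Starting from $a=0$, run epochs $0,\dots,j$ and project onto the ball of radius $K\langle x\rangle$. Every continuation is evaluated at a point of norm at most $C\langle x\rangle$. We obtain the action and $Y^{k+1}$ with RMS error $Ch_j\langle x\rangle$, at cost $CD_k8^j$.

Now (19) estimates $Q^{k+1}$ to the same order, at cost
$$CD_k\sum_{i\le j}s_i8^i\le CD_k8^j.$$
Shifting $j$ by a constant shows that we can take $D_{k+1}=CD_k$. By Lemma 6, both $k$ and $j$ can be chosen at most $C\log(1/\varepsilon)$. The cost is then $\varepsilon^{-C}$. ∎

### B.3 Proof of Lemma 7

(a) Fix a constant level $i_0$. For $j\le i_0$, use Theorem 4. Otherwise, use that theorem at constant cost to find an action within $h_{i_0}$ with probability $7/8$. Run epochs $i_0+1,\dots,j$ and the final costate evaluation. In epoch $i$, amplify each level-$i$ call to failure probability $2^{i-j}/(16(I+1))$.

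As long as all calls succeed, the iterates remain within $Ch_i$ of $\pi$, where $C$ does not depend on $i_0$. Choose $i_0$ so that the resulting next states are within $1/L$ of $\phi_z(x)$. By (A4), every call is then made on $\overline{\mathcal D}$. The total failure probability is at most $1/4$, and the cost is at most
$$C\Theta_j\sum_{i\le j}(j-i+1)4^i\le C\Theta_j4^j.$$
Amplify the whole procedure to obtain confidence $1-\delta$.

(b) Obtain $\tilde a$ from (a). Estimate $H_z$ within $Ch$ at $\tilde v=(x,\tilde a)$ and at the $d$ points obtained by adding $\sqrt h$ to one coordinate. Give each estimate failure probability $h^q/(d+2)$. If $\tilde a$ is accurate and $h$ is small, these calls lie in $\overline{\mathcal D}$.

The finite-difference matrix $\hat J$ then satisfies
$$\|\hat J-DH_z(v^\star)\|\le C\sqrt d\,h^{\nu/2}.$$
For a sufficiently large $j_*=\lceil C\log(2d)\rceil$ and $j\ge j_*$, the matrix $\tilde S=\mathsf S(\hat J)$ satisfies (6). Return the zero action and the matrix $(I,0)^\top$ instead if $\tilde S$ is undefined, if $\|\tilde S\|>K+2$, or if $|\tilde a|>K(1+L)+1$. Each amplification uses at most $Cqj$ runs, which gives the cost.

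(c) Let $\hat Y_i$ be the estimate from (a) at level $i$, with failure probability $4^{-i}$, projected onto the ball of radius $K(1+L)$. On $\mathcal D$ its RMS error is at most $Ch_i$. Return
$$\xi(x)=\hat Y_j(z',x)-\bar Y_j,$$
where $\bar Y_j$ is computed from fresh successors by (19). The two terms have equal means on every input, regardless of their accuracy. The size, error and cost bounds follow from (19). ∎

## C SPLITTING AND THE COUPLED INCREMENT

### C.1 A splitting estimate

Let $\mathcal F_n$ be the history of one path before step $n$. Write $\mathbb E_n$ and $\|\cdot\|_n$ for conditional expectation and conditional RMS norm.

**Lemma 10.** *Apply the splitting rule of Section 4.3 for $\ell$ steps to a bounded path functional $G$, using bounded nonnegative adapted variables $W_n$. Its output $Z$ has mean $\mathbb EG$. Suppose also that $G=\sum_{n<\ell}G_n$, where $G_n$ is $\mathcal F_{n+1}$-measurable, and*
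$$\|G_n\|_n\le\sigma W_n,\qquad W_0\le C,\qquad W_{n+1}\le CW_n,\qquad\sum_{k\ge0}\mathbb E_nW_{n+k}\le CW_n.\tag{20}$$
*Then $\mathbb EZ^2\le C\sigma^2$, and the expected number of particle steps is at most $C\ell$.*

*Proof.* By induction, summing an $\mathcal F_{n+1}$-measurable variable $\psi$ over the particles after step $n$ gives expectation $\mathbb E[m_n\psi]$. This proves unbiasedness. It also bounds the expected number of particles at each step by $\mathbb Em_n\le2(1+\sum_i\mathbb EW_i)\le C$.

Put $\Psi_n=\mathbb E_nG$. Because splitting conserves weight,
$$Z=\Psi_0+\sum_{n<\ell}\ \sum_{\text{particles after step }n}\frac{\Psi_{n+1}-\Psi_n}{m_n}.$$
These terms are orthogonal, so
$$\mathbb EZ^2=\mathbb E\Psi_0^2+\sum_{n<\ell}\mathbb E\frac{(\Psi_{n+1}-\Psi_n)^2}{m_n}.$$
The difference $\Psi_{n+1}-\Psi_n$ is the conditionally centered version of $G_n+\mathbb E_{n+1}\sum_{i>n}G_i$. By (20), its conditional norm is at most $C\sigma W_n$. Finally, $m_n\ge W_n$, $|\Psi_0|\le C\sigma$ and $\sum_n\mathbb EW_n\le C$. ∎

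The algorithm computes only $G$ and $W_n$. The individual terms $G_n$ may involve the unknown solution.

### C.2 Proof of Proposition 8

**Inaccurate proxies.** Proxies are always bounded, so $|x_n|+|\lambda_n|\le C^{n+1}$, and likewise for the primed rollout. Also $\ell_j\le Cj$ and $|\xi|\le Cj$. Hence there is a constant $c$, depending only on $L$, such that $h^{-c}$ bounds the rollout sums, $|Z_j|$, and the total number of particle steps. In particular, Lemma 10 and (11) give $\mathbb EZ_j=F_j-F_{j-1}$ for the actual algorithm.

For the analysis, define a *repaired* process by replacing any proxy that violates (6) with the exact pair $(\pi,S)$. For large enough $j_*$, (A4) keeps this process in $\mathcal D$. Couple it to the actual process until the first violation. They differ with probability at most $2h^{-c}(2h)^q$.

Take $q=6c+8$. Since $2h\le\sqrt h$, this probability is at most $2h^{2c+4}$. Repair therefore changes each output by at most $Ch^2$ in RMS norm, and changes the expected number of steps by at most one. It suffices to prove the remaining bounds for the repaired process.

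**Stability.** By (5), (6) and Hölder continuity, every $\mathcal F_n$-measurable vector $p$ satisfies
$$\beta\,\mathbb E_n|M_{z_n}\tilde S_np|^2_{z_{n+1},x_{n+1}}\le(\rho+Ch^\theta)|p|^2_{z_n,x_n}\le\kappa^6|p|^2_{z_n,x_n}.\tag{21}$$
The last inequality holds after increasing $j_*$ by a constant, because $\kappa^6=\sqrt\rho>\rho$. The same estimate holds for the primed rollout.

Thus $\beta^{n/2}\|\lambda_n\|_{L^2}\le C\kappa^{3n}$. On $\mathcal D$, both $|R_n|$ and $|U_n|$ are at most $C|\lambda_n|$. This proves $\mathbb EZ_{j_*}^2\le C$. Summing (8), using (9) and $\mathbb EU_0=\langle u,Q(z,x)\rangle$, proves the bias bound.

For two rollouts, $|x_{n+1}-x'_{n+1}|\le K|x_n-x'_n|+Ch$. Therefore $|x_n-x'_n|\le ChK^n$, and
$$\|\tilde S_n-\tilde S'_n\|\le Ch^\theta\kappa^{-n}.$$
Use this in the identity
$$\lambda_{n+1}-\lambda'_{n+1}=M_{z_n}\tilde S_n(\lambda_n-\lambda'_n)+M_{z_n}(\tilde S_n-\tilde S'_n)\lambda'_n.$$
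Pathwise, we obtain $\Lambda_{n+1}\le C\Lambda_n$ and $X_{n+1}\le CX_n$.

Now measure the three terms of $\Lambda_n$ in the norms of (5), using the unprimed norm for the difference. By (21), each contracts in conditional RMS norm by $\kappa^3$, except that the third also receives a source bounded by $C$ times the second. Consequently
$$\|\Lambda_{n+k}\|_n\le C(k+1)\kappa^{3k}\Lambda_n.$$
For $\mathsf d_n=\mathsf d_{z_n}(x_n,x'_n)$, (4) and the triangle inequality give
$$\|\mathsf d_{n+1}\|_n\le\sqrt{\rho/\beta}\,\mathsf d_n+Ch.\tag{22}$$
Hence $\|X_{n+k}\|_n\le CX_n$. Substitution in (12) yields
$$\mathbb E_nW_{n+k}\le C(k+1)^2\kappa^{2k}W_n.$$
Since $W_0\le5$, all conditions on $W_n$ in (20) hold.

**Residual noise.** Condition on $\mathcal F_n$ and the proxies of step $n$. Put
$$\zeta_n=\mathcal I_n(x_{n+1})-\xi_n,\qquad\zeta'_n=\mathcal I_n(x'_{n+1})-\xi'_n.$$
If $w=0$, these are equal. Otherwise, the point $x^\dagger=x_{n+1}+w/t$ either equals $x'_{n+1}$ or lies at distance $\sqrt h$ from $x_{n+1}$. For large enough $j_*$, all calls in (10) are therefore on $\overline{\mathcal D}$. Both $\zeta_n$ and $\zeta^\dagger=\mathcal I_n(x^\dagger)-\xi(x^\dagger)$ have conditional RMS norm at most $Ch$. Moreover,
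$$\zeta'_n-\zeta_n=\big[\mathcal I_n(x'_{n+1})-(1-t)\mathcal I_n(x_{n+1})-t\mathcal I_n(x^\dagger)\big]+t(\zeta^\dagger-\zeta_n).$$
The bracket vanishes if $t=1$. If $t<1$, Hölder continuity of $DY$ bounds it by $C|w|h^{\nu/2}$. The last term has conditional norm at most $C|w|\sqrt h$. Thus $\zeta'_n-\zeta_n$ has conditional norm at most $C|w|h^\theta$.

**The increment.** Substitute (8) into (11). The initial terms cancel because $U_0=U'_0$. For $n<\ell_{j-1}$, the remaining term is
$$\beta^n(r_n-r'_n)+\beta^{n+1}\big[\langle\lambda_{n+1}-\lambda'_{n+1},\zeta_n\rangle+\langle\lambda'_{n+1},\zeta_n-\zeta'_n\rangle\big].$$
By (9) and the preceding estimates, its norm conditional on $\mathcal F_n$ is at most
$$Ch^{1+\theta}\kappa^{-n}\Lambda_nX_n\le Ch^{1+\theta}W_n.$$

There remain the two terminal $U$-terms, and the remainder and noise terms of the fine rollout after the coarse one ends. Assign each to the step $n\ge\ell_{j-1}-1$ that generates it. Its conditional norm is at most
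$$C\Lambda_n\le C\kappa^nW_n\le Ch^2W_n.$$

Lemma 10 now applies with $\sigma=Ch^{1+\theta}$. It gives the second-moment bound and at most $Cj$ expected steps. By Lemma 7, each step costs at most $Cdj^4\Theta_j4^j$. ∎

## D DECISIONS AND VALUES: PROOF OF COROLLARY 3

Let $V^k$ be the optimal $k$-stage cost. The envelope theorem gives $\nabla V^k=Y^k$. For a finite horizon, this sequence stabilizes. For $\beta<1$, comparing the optimal policies for horizons $k$ and $k+1$ and using (17) gives
$$|V^{k+1}-V^k|\le C(k+1)^2\max\{\beta,\rho\}^k\langle x\rangle^2.$$
In either case $V$ exists, satisfies the Bellman equation, and has gradient $Y$. The loss has gradient $H^a_z(x,\cdot)$, so it is at most $K|a-\pi|^2/2$. Theorem 2 proves the decision bound.

For the value, allow constants to depend on $\beta<1$, and use the solvers of Section 5.2. Put $\gamma=\max\{\beta,\rho\}^{1/2}$ and let $\ell_j$ be least with $\gamma^{\ell_j}\le h_j^2$. Start both rollouts at the root. Replace (11)–(12) by
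$$G=\sum_{n<\ell_j}\beta^nc_{z_n}(\tilde v_n)-\sum_{n<\ell_{j-1}}\beta^n\big[c_{z_n}(\tilde v'_n)+\beta\langle\xi_n,x_{n+1}-x'_{n+1}\rangle\big],$$
$$W_n=(\beta/\gamma)^n\big(1+|x_n-x'_n|/h\big)^2.$$
The means again telescope. The repair argument applies with a new constant $q$. In the repaired process, $W_{n+1}\le CW_n$, and (22) gives $\mathbb E_nW_{n+k}\le C(k+1)^2\gamma^kW_n$.

Let $\mathcal I_n^V(x)=V(z_{n+1},x)-\mathbb E[V(z',x)\mid z_n]$. The loss bound gives
$$c_{z_n}(\tilde v_n)=V(z_n,x_n)-\beta V(z_{n+1},x_{n+1})+\beta\mathcal I_n^V(x_{n+1})+O(h^2).$$
Since $V$ is bounded on $\mathcal D$, one rollout has bias $O(h^2)$.

The gradient of $\mathcal I_n^V$ is the Lipschitz field $\mathcal I_n$. After telescoping, each common step of $G$ therefore has conditional norm at most
$$C\beta^n(h+|x_n-x'_n|)^2\le Ch^2W_n.$$
Terminal terms and steps beyond the coarse horizon are bounded by $C\beta^n\le C\gamma^nW_n\le Ch^2W_n$.

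Lemma 10 gives increments with second moment $O(h_j^4)$ and expected cost $O(dj^5\Theta4^j)$. The coarsest rollout has bounded second moment. The allocation and cost cutoff of Section 5.1, followed by amplification, prove the value bound. ∎

## E LOWER BOUNDS: PROOF OF PROPOSITION 5

**Accuracy and confidence.** Use scalar states and actions. At the root, set $x=0$, $c(v)=|v|^2/2$ and $f(x,a)=a$. The next and final stage reveals a sign $\omega$ with unknown mean $\vartheta$, and has cost $|v|^2/2+\omega x$. All assumptions hold with $L=2$, and
$$\pi=-\frac{\beta\vartheta}{1+\beta},\qquad V=-\frac{\beta^2\vartheta^2}{2(1+\beta)},\qquad\mathrm{loss}(a)=\frac{1+\beta}2(a-\pi)^2.$$
Each task distinguishes $\vartheta=1/2\pm t$, where $t$ is a sufficiently large constant multiple of $\varepsilon$ or $\sqrt\eta$. Every query contributes $O(t^2)$ relative entropy. A test with both errors at most $\delta\le1/4$ requires total relative entropy $\Omega(\log(1/\delta))$. The chain rule proves part 1.

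**Dimension.** Let states and actions lie in $(\mathbb R^m)^{\otimes k}$. At stage $n\in\{1,\dots,k\}$, draw a uniform index $i_n$. Let $\Pi_z$ project the $n$th tensor factor onto $e_{i_n}$, and let $\Pi_z=0$ at other stages. Stage $k$ also reveals a sign $\omega$ with mean $\vartheta_{\mathbf i}$, where $\mathbf i=(i_1,\dots,i_k)$.

Set $f_z(x,a)=a$ before stage $k$ and $f_z=0$ from then on. Define
$$g_z(x,a)=\big(x+m\Pi_zx-2\sqrt m\,\Pi_za,\ \ 2a-p_z\big),$$
where $p_z=2\omega e_{\mathbf i}$ at stage $k$ and $p_z=0$ elsewhere. Completing the square proves strong monotonicity, and (A1)–(A3) hold with $L=3m$.

Since $\mathbb E_n\Pi_{z_{n+1}}=I/m$ for $n<k$, equations (3) become
$$a_k=\omega e_{\mathbf i},\qquad a_n=\tfrac12\sqrt m\,\mathbb E_n[\Pi_{z_{n+1}}a_{n+1}].$$
The actions do not depend on $x$. Orthogonality of the projections gives $|a_n|\le1$, so (A4) holds. At the root, $a_0=2^{-k}m^{-k/2}\vartheta$.

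Take $t=3\cdot2^k\varepsilon\le1/2$. The Varshamov–Gilbert bound supplies at least $2^{m^k/8}$ vectors in $\{\pm t\}^{m^k}$ at mutual Hamming distance at least $m^k/8$ (Tsybakov, 2009). Their root actions are more than $2\varepsilon$ apart. Between any two of these models, each query contributes at most $4t^2$ relative entropy. Fano's inequality gives
$$4Nt^2+\log2\ge\tfrac34\cdot\tfrac{m^k}8\log2.$$
As $m^k\ge25$, this implies $N=\Omega((m/4)^k\varepsilon^{-2})$, which is part 2. ∎

## F BOUNDED TRAJECTORIES: PROOF OF PROPOSITION 1

In case 1, consider the deterministic model with fields $\bar g_n$, the same matrices, and zero offsets. Mark its solution and metric with bars. The difference between finite-horizon trajectories of the two models, started at the same point, satisfies Lemma 9 with sources bounded by $L$. Letting the horizon grow gives $|Y-\bar Y|\le C$.

It follows that $|H-\bar H|\le C$, and strong monotonicity gives $|\phi_z-\bar\phi_n|\le C$. If $|x'-\phi_z(x)|\le1$, then (4) with $\beta=1$ yields
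$$\bar{\mathsf d}_{n+1}(x',0)\le\sqrt\rho\,\bar{\mathsf d}_n(x,0)+C.$$
For a sufficiently large constant $R$, the set $\{\bar{\mathsf d}_n(x,0)\le R\}$ is therefore invariant. It contains all the stated roots and lies in $\{|x|\le R\}$.

In case 2, strong monotonicity gives
$$|\pi(z,x)|\le|g_z^a(x,0)+B_z^\top Q(z,b_z)|\le C.$$
Thus $\phi_z$ is uniformly bounded, and a sufficiently large ball serves as $\mathcal D$. ∎
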